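# An All-or-Nothing Memory Threshold for Gaussian Multiple Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bags a learner with limited memory needs in multiple instance learning. Each positive bag holds $T$ instances in $\mathbb R^d$, of which $k$ have a shifted mean. Dennis, Pabbaraju, Simhadri and Jain (2018) analyse an alternating algorithm for this model with about $dT/k^2$ bags. We show that, for independent Gaussian instances, this number cannot be improved by a polynomial factor unless the memory, summed over passes, is nearly large enough to hold $d/k$ entire bags. The result holds when $T/k$ is a fixed power of $d$, $k\le d$, and the distance between the class means is a sufficiently large polylogarithm. In this regime, one pass with $\tilde O(d)$ bits learns from $dT/k^2$ bags, and one pass with $\tilde O(d^2T/k)$ bits and unlimited time learns from about $d/k$ bags. A learner with polynomially fewer than $dT/k^2$ bags and polynomially less than $d^2T/k$ total memory classifies instances essentially at chance. The lower bound is unconditional and allows any number of passes in a fixed order.

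## 1 Introduction

In many time series the evidence for a class occupies a short stretch, while the label is attached to the whole series. Multiple instance learning (MIL) models this by cutting the series into a bag of $T$ instances, only $k$ of which are positive. Dennis et al. [1] use this formulation to train recurrent models for small devices. Their Theorem 3.1 concerns a linear version of the training procedure, in which the two classes have different means. It states that alternating between least squares and thresholding identifies the positives from $n\gtrsim dT/k^2$ bags, under conditions on the noise and the separation.

This is $T/k$ times more data than one might hope for. Already $d/k$ bags contain $d$ positives, which is enough to estimate their mean, and exhaustive search can exploit this. Exhaustive search, however, stores all $dT/k$ instances, while the alternating algorithm stores little more than a $d\times d$ matrix. Could an intermediate amount of memory buy an intermediate number of bags?

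We show that it cannot. Suppose that instances are independent Gaussians, that $k\le d$, that $T/k$ is a fixed positive power of $d$, and that the means are a sufficiently large polylogarithm apart. For every fixed $\epsilon>0$ we obtain the following picture.

| Memory, summed over passes in a fixed order | Bags needed to learn an instance classifier |
|---|---|
| from $\tilde O(d)$ up to $d^{2-\epsilon}\,T/k$ bits | $d^{1-o(1)}\,T/k^2$ |
| $\tilde O(d^2\,T/k)$ bits | at most $\lceil d/k\rceil$ |

Thus, in the Gaussian case, the bag count of [1] is optimal up to $d^{o(1)}$ among learners with far more memory than their algorithm uses.

**Related work.** *Multiple instance learning.* The problem was introduced in [2]. Blum and Kalai [3] reduce it to learning with one-sided noise when instances are independent, and Sabato and Tishby [4] bound its sample complexity for general bags. These works do not restrict memory.

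*Planted structure in streams.* The closest result is due to Garg, Hastings, Pabbaraju and Sharan [5]. They prove multi-pass lower bounds for detecting a rare Gaussian component with a sparse mean. Their bounds constrain the product of samples, memory and passes, and are nearly tight at logarithmic memory. Product bounds are also known for the needle problem [6], for tensor PCA and non-Gaussian component analysis [7], and for several classification tasks [8]. A product bound on the samples weakens as memory grows. Ours stays at its optimal exponent until the memory at which the gap disappears. A recent preprint [9] gives single-pass bounds for non-Gaussian component testing and applies them to moment-matched Gaussian mixtures. Our data match no moments, and our memory bound exceeds $d^2$ by nearly a factor $T/k$.

*Branching programs.* Raz [10] proved that parity learning needs quadratic memory or exponentially many samples. The method has been extended to extractor matrices [11], noisy labels [12, 13] and multiple passes [14, 15]. In its standard form, it shows that each well-informed memory state is reached with probability far below the inverse of the number of states. That fails here. A learner can guess the positive in each of $d$ bags and add up its guesses. This uses $\tilde O(d)$ bits and succeeds with probability about $T^{-d}$, which is much larger than $2^{-d^2T}$.

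*Borrowed ideas.* We take from [10] the device of stopping a computation when a likelihood becomes large. Moment matching along a hidden direction comes from [16]. Lemma A.2 is a Gaussian analogue of the dense decompositions of [17]. We also use a perceptron-style mistake bound and the dyadic argument of Rademacher and Menshov.

## 2 Problem Formulation

Let $u$ be an unknown unit vector in $\mathbb R^d$, and let $\Delta\ge1$ be known. Negative instances have law $\gamma=N(0,I)$ and positive instances have law $N(\Delta u,I)$. There are $n$ positive bags $X_i=(x_{i,1},\dots,x_{i,T})$, each with exactly $k$ positives. We write $S_*$ for the set of their positions. Given $u$ and $S_*$, all instances are independent.

A *learner* makes $p$ passes over the instances, always in the same order. In pass $r$ it keeps $M_r\ge1$ bits between instances. Its *total memory* is $M=M_1+\dots+M_p$. Each update is an arbitrary measurable function of the state, the instance, the time and a free random seed. Negative bags do not depend on $u$, so any number of them can be included in the seed.

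The final state and the seed determine a classifier $\chi:\mathbb R^d\to\{0,1\}$, which need not be linear. Its error is
$$\operatorname{err}(\chi)=\tfrac12\Pr_{x\sim N(\Delta u,I)}[\chi(x)=0]+\tfrac12\Pr_{x\sim\gamma}[\chi(x)=1].$$

## 3 Analysis

### 3.1 Lower bound

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $c>0$ and $T_0$ such that the following holds. Suppose that*
$$T\ge T_0,\qquad d\ge T^{\delta},\qquad \log d\le T^c,\qquad 1\le\Delta\le T^c. \tag{3.1.1}$$
*Let $k=1$, and let $u$ and the positions of the positives be independent and uniform. If*
$$n\le d\,T^{1-\delta}\qquad\text{and}\qquad M\le d^2\,T^{1-\delta},$$
*then every learner has $\operatorname{err}(\chi)\ge\frac12-T^{-c}$ w.p. $\ge1-T^{-c}$. This holds even if memory is restricted only between bags.*

The proof is in Appendix A. The remaining results are proved in Appendix B.

**Corollary 3.2.** *For every $\delta\in(0,1)$ there are $c>0$ and $T_0$ such that the following holds. Let $T'=\lfloor T/k\rfloor$ satisfy (3.1.1) in place of $T$. Let $u$ be uniform, $nk\le dT'^{1-\delta}$ and $M\le d^2T'^{1-\delta}$.*

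*(a) There is a distribution of $S_*$ under which every learner has $\operatorname{err}(\chi)\ge\frac12-T'^{-c}$ w.p. $\ge1-T'^{-c}$.*

*(b) If $\Delta\sqrt k\le T'^c$, the positives of each bag can be taken to be consecutive.*

*(c) If $nk\ge d$, then under either distribution a learner that names $S_*$ from its final state is correct w.p. $\le T'^{-c}+e^{-\Omega(d)}$.*

**Remark 1.** For $k\le d$, running $O(\log n)$ rounds of least squares and thresholding at logarithmic precision takes total memory $\tilde O(d^2)$. The lower bound therefore covers the procedure of [1]. It also covers training any network by gradient descent in a fixed data order, provided that the number of epochs times the size of the training state is at most $d^2T'^{1-\delta}$ bits.

**Remark 2.** The analysis in [1] takes sub-Gaussian negatives and places a deterministic condition on the noise of the positives, which may be dependent. We instead draw all noise independently from $\gamma$. We prove the matching upper bound directly in this setting, so none of our claims relies on that condition.

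**Remark 3.** The proof has three steps. First, we reweight the data to cancel the low-order moments of the signal. This costs a factor $\exp(nT^{-1+\epsilon})$ for a small $\epsilon$, and is the source of the bound $dT$. Second, we replace the bags by pure noise, from the last to the first. Positives that the learner has effectively stored cannot be replaced, so we copy them into a record. About $M/d$ instances can be stored and each is positive with probability $1/T$, which is the source of the bound $d^2T$. Third, an instance that is not stored may still be biased along $u$, given the learner's states. We predict these biases online with few mistakes, and show that few instances can align with the predictions.

### 3.2 Matching upper bounds

**Theorem 3.3.** *Let $k\le d$ and $1\le\Delta\le dT$. In each of the following cases there is a one-pass learner which, for every $u$ and $S_*$, achieves $\operatorname{err}(\chi)\le\frac12e^{-\Delta^2/32}$ w.p. $\ge1-e^{-\Omega(d)}$.*

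*(a) $n=\lceil dT/k^2\rceil$ and $M=O(d\log(dT))$.*

*(b) $n=\lceil d/k\rceil$ and $M=O(d^2(T/k)\log(dT))$, provided that $\Delta\ge15\sqrt{\log(eT/k)}$.*

Both learners are elementary: (a) averages the instances, and (b) is exhaustive search. Together with Corollary 3.2(a) for arbitrarily small $\delta$, they give the table in Section 1.

## 4 Conclusions

For Gaussian bags of polynomial size and polylogarithmic separation, additional memory gives no polynomial saving in bags until it approaches $d^2T/k$ bits. At that point the whole factor $T/k$ can be saved, if time is unlimited. We do not determine the subpolynomial factors. We also leave open larger separations, such as $\Delta=d^{1/4}$, and learners that reshuffle the bags between passes.

## A Proof of Theorem 3.1

### A.1 Preliminaries

Set $R=T^{\delta/25}$, $D=\lceil25/\delta\rceil$ and $c=\delta/(100(D+1))$. All inequalities below hold for $T\ge T_0(\delta)$, and $o(\cdot)$ refers to $T\to\infty$. The hypotheses give
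$$d,T\ge R^{25},\quad T\le R^D,\quad n\le \frac{dT}{R^{25}},\quad M\le\frac{d^2T}{R^{25}},\quad (11\Delta)^{D+1}+\log^3(dT)=o(R).$$
We fix the scales
$$q=d/R^5,\qquad b=d/R^7,\qquad h=d/R^9,\qquad \eta=R^7/T .$$
Note that $h\ge R^{16}$, that $n\eta=o(h)$, and that every fixed polynomial in $d,T,n,M$ is $e^{o(R)}$.

We write $\mathbb P$ for the true law. Under the null law $\mathbb P_0$, with expectation $\mathbb E_0$, all instances are i.i.d. from $\gamma$, and $u$ is uniform and independent of them.

Besides Hoeffding's inequality, we use the following standard facts (see, e.g., [18]).

* **(F1)** For $x\sim\gamma$ and $0<\epsilon\le1$, $\Pr[|\|x\|^2-d|>\epsilon d]\le2e^{-\epsilon^2d/8}$.
* **(F2)** A $d\times d$ standard Gaussian matrix has norm above $2\sqrt d+t$ w.p. $\le2e^{-t^2/2}$.
* **(F3)** $\mathbb E_ue^{\langle u,v\rangle}\le e^{\|v\|^2/(2d)}$ for every $v\in\mathbb R^d$.
* **(F4)** A $1$-Lipschitz function of $u$ exceeds its mean by $t$ w.p. $\le2e^{-\Omega(dt^2)}$.

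**Definition A.1.** A finite measure $\nu$ on $\mathbb R^d$ is *sub-Gaussian with centre $a$ and weight $\alpha$* if $\int e^{\langle v,x-a\rangle}d\nu(x)\le\alpha e^{\|v\|^2}$ for all $v\in\mathbb R^d$.

**Lemma A.2.** *Let $\nu$ have bounded support, mass at most $1$, and $d\nu/d\gamma\le e^h$. Then $\nu$ is a finite sum of sub-Gaussian measures whose weights add up to at most $2$. Each centre has norm at most $4\sqrt h$, and is either $0$ or the barycentre of its piece.*

*Proof.* Let the support lie in the ball of radius $\rho$ about $0$. Let $\nu'$ be the part not yet removed, and suppose that its mass exceeds $e^{-h}$. The function $\Phi(v)=e^{-\|v\|^2}\int e^{\langle v,x\rangle}d\nu'$ satisfies $\Phi(0)>e^{-h}$ and $\Phi(v)\le e^{h-\|v\|^2/2}$. So it has a maximiser $v_0$ with $\|v_0\|\le2\sqrt h$. We take the lexicographically first one, which makes the construction measurable in any parameters.

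Remove the piece $e^{\langle v_0,x\rangle-2\sqrt h\rho}\nu'\le\nu'$. The inequality $\Phi(v_0+v)\le\Phi(v_0)$ says that this piece is sub-Gaussian, with centre $2v_0$ and weight equal to its mass. Differentiating at $v=0$ shows that $2v_0$ is its barycentre.

Each step removes at least a fraction $e^{-4\sqrt h\rho}$ of the mass. After finitely many steps the remainder has mass at most $e^{-h}$. By Cauchy–Schwarz it satisfies
$$\int e^{\langle v,x\rangle}d\nu'\le\big(e^{-h}\cdot e^he^{2\|v\|^2}\big)^{1/2}=e^{\|v\|^2}.$$
So the remainder is a last piece, with centre $0$ and weight $1$. ∎

We next split the likelihood ratio of a positive instance. For $\zeta\in\mathbb C$ let $\ell_\zeta(z)=e^{\zeta z-\zeta^2/2}$, and put $\ell=\ell_\Delta$. Take the imaginary nodes $\zeta_j=\mathrm i j/D$ for $0\le j\le D$, with Lagrange coefficients $\pi_j=\prod_{l\ne j}\frac{\Delta-\zeta_l}{\zeta_j-\zeta_l}$. Define
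$$\lambda=\operatorname{Re}\sum_j\pi_j\ell_{\zeta_j}-1,\qquad \psi=\ell-1-\lambda .$$
We have $\sum_j\pi_j=1$ and $\sum_j|\pi_j|\le(2D(\Delta+1))^D/D!\le(11\Delta)^D$. Also $|\ell_{\zeta_j}|\le\sqrt e$ on $\mathbb R$. Hence $\lambda$ and $\psi$ have mean zero under $N(0,1)$, and
$$|\lambda|\le R,\qquad\psi\le\ell+R. \tag{A.1.1}$$
We call $\{x:|\|x\|^2-d|\le d/R^2\}$ the *shell*.

**Lemma A.3.** *Let $\nu$ be supported on the shell and sub-Gaussian with weight $\alpha$ and centre $a$, where $\|a\|\le4\sqrt h$. For all $u$ outside an exceptional set of probability at most $e^{-q}$,*
$$|\langle u,a\rangle|\le1/R\quad\Longrightarrow\quad\Big|\int\psi(\langle u,x\rangle)\,d\nu(x)\Big|\le\alpha/T .$$

*Proof.* Let $\bar\nu$ be $\nu/\alpha$ translated by $-a$. On its support, $|\|x\|^2-d|\le2d/R^2$. Put $F(\zeta,v)=\int\ell_\zeta(\langle v,x\rangle)d\bar\nu(x)$, an entire function of $\zeta$.

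Fix $|\zeta|=R$ and an even integer $Q\in[q,2q]$. Let half of $s_1,\dots,s_Q$ equal $\zeta$ and half equal $\bar\zeta$. For $v\sim N(0,I/d)$,
$$\mathbb E|F(\zeta,v)|^Q=\int\exp\Big(\sum_{i,j}\frac{s_is_j\langle x_i,x_j\rangle}{2d}-\sum_i\frac{s_i^2}2\Big)d\bar\nu^{\otimes Q}\le e^Q\int\exp\Big(\sum_{i\ne j}B_{ij}\langle x_i,x_j\rangle\Big)d\bar\nu^{\otimes Q},$$
where $B_{ij}=\operatorname{Re}(s_is_j)/(2d)$.

The last exponent is the average of $4\sum_{i\in K,j\notin K}B_{ij}\langle x_i,x_j\rangle$ over all $K\subseteq[Q]$. By Jensen's inequality it suffices to bound the integral for a fixed $K$. The exponent is affine in each $x_i$. By Definition A.1, replacing the $x_i$ one at a time by $N(0,2I)$ vectors can only increase the integral. Let $B_K$ be the $K\times K^c$ block of $B$. Then $64\|B_K\|_F^2\le4Q^2R^4/d^2\le\frac12$, so the integral is at most
$$\det(I-64B_KB_K^{\top})^{-d/2}\le e^{4Q^2R^4/d}\le e^Q .$$
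Thus $\mathbb E|F(\zeta,v)|^Q\le e^{2Q}$.

Write $v=\rho u$, with $\rho$ independent of $u$. W.p. $\ge1/4$ we have $1\le\rho^2\le1+R^{-2}$. In that case
$$|F(\rho\zeta,u)|=|e^{(1-\rho^2)\zeta^2/2}F(\zeta,v)|\le\sqrt e\,|F(\zeta,v)|.$$
Let $\Gamma(u)$ be the mean of $|F(\cdot,u)|$ on the circle of radius $R$. Circle means of $|F|^Q$ increase with the radius. Hence $\mathbb E\,\Gamma^Q\le4e^{5Q/2}\le e^{3Q}$, and $\Gamma(u)\le e^4$ outside a set of probability at most $e^{-q}$.

Take such a $u$ with $|\langle u,a\rangle|\le1/R$, and let
$$P(\zeta)=\int\ell_\zeta(\langle u,x\rangle)d\nu=\alpha e^{\zeta\langle u,a\rangle}F(\zeta,u).$$
The mean of $|P|$ on the circle is at most $e^5\alpha$. The integral in the lemma is the real part of the interpolation remainder
$$P(\Delta)-\sum_j\pi_jP(\zeta_j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{P(\zeta)}{\zeta-\Delta}\prod_{j=0}^D\frac{\Delta-\zeta_j}{\zeta-\zeta_j}\,d\zeta .$$
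Its modulus is at most $2e^5\alpha(4\Delta/R)^{D+1}\le\alpha R^{-D}\le\alpha/T$. ∎

Finally, we reweight a bag so as to cancel $\lambda$. For a bag $X=(x_1,\dots,x_T)$ write $z_\tau=\langle u,x_\tau\rangle$. Its true likelihood ratio is $L_u(X)=\frac1T\sum_\tau\ell(z_\tau)$. Let $m=\lceil R^5\rceil$. Let $\tau$ and the entries of $I=(\tau_1,\dots,\tau_m)$ be independent and uniform in $[T]$. Define
$$\phi_I=\min\Big\{2,\max\Big\{0,\,1-\frac1m\sum_{j=1}^m\lambda(z_{\tau_j})\Big\}\Big\},\qquad \tilde L_u(X)=\mathbb E_{\tau,I}\big[\mathbf 1_{\tau\notin I}\,\phi_I\,\ell(z_\tau)\big]\ge0 .$$

**Lemma A.4.** *(a) For every $u$ and $X$,*
$$\tilde L_u(X)\le1+\eta+\mathbb E_{\tau,I}[\mathbf 1_{\tau\notin I}\,\phi_I\,\psi(z_\tau)].$$
*In particular, $\mathbb E_0[\tilde L_u(X)\mid u]\le1+\eta$.*

*(b) $\mathbb P\big[\prod_i\tilde L_u(X_i)<e^{-h/4}\prod_iL_u(X_i)\big]=o(1/R)$.*

*Proof.* Let $y=\frac1T\sum_\tau\lambda(z_\tau)$ and $\phi=\mathbb E_I\phi_I$. For $|y|\le\frac12$, Hoeffding's inequality gives
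$$|\phi-(1-y)|\le2Re^{-m/(8R^2)}\le1/T. \tag{A.1.2}$$

(a) We claim that $(1+y)\phi\le1+2/T$. For $|y|\le\frac12$ this follows from (A.1.2). For $y<-\frac12$ it follows from $0\le\phi\le2$. For $y>\frac12$ we have $\phi\le(1-y)_++R/\sqrt m$, so $(1+y)\phi\le\frac34+(1+R)R^{-3/2}\le1$.

Since $\Pr[\tau\in I]\le m/T$, we obtain
$$\mathbb E_{\tau,I}[\mathbf 1_{\tau\notin I}\phi_I(1+\lambda(z_\tau))]\le(1+y)\phi+2(R+1)m/T\le1+\eta.$$
Now substitute $\ell=1+\lambda+\psi$. Under $\mathbb P_0$ the $\psi$ term has mean zero given $u$, because $z_\tau$ is independent of $\phi_I$ when $\tau\notin I$.

(b) Condition on $u$ and $S_*$, and let $y_i$ be the value of $y$ for bag $i$. Then $|\mathbb Ey_i|\le R/T$. By Hoeffding's inequality, all $|y_i|\le R^2/\sqrt T$ except w.p. $2ne^{-R^2/8}$. Likewise, $\sum_iy_i\le nR/T+h/8$ except w.p. $\exp(-h^2T/(128nR^2))\le e^{-d}$.

We always have $\tilde L_u\ge(\phi-2m/T)L_u$. On the events above, (A.1.2) therefore gives $\log(\tilde L_u(X_i)/L_u(X_i))\ge-y_i-\eta$. Summing over $i$ proves the claim. ∎

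### A.2 Main Proof

Fix the seed, so that the learner is deterministic. Let $\sigma_{r,i}$ be its state after bag $i$ in pass $r$. Here $\sigma_{1,0}$ is fixed and $\sigma_{r,0}=\sigma_{r-1,n}$ for $r>1$. For $0\le s\le t\le n$ and $0\le r\le p$, let
$$C^r_{s,t}=(\sigma_{j,s},\sigma_{j,t})_{1\le j\le r}$$
list the states in which the first $r$ passes enter and leave the segment of bags $(s,t]$.

We use the usual *rectangle property*. Cut the stream into segments, and prescribe the states at all cuts up to some moment at which the execution crosses a cut. The execution has these states exactly when each segment drives its prescribed entry states to its prescribed exit states. This event is a product over the segments. So, under $\mathbb P_0$, the segments are conditionally independent, and the law of each depends only on its own entry and exit states. The same holds for one segment and its complement.

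Define the weighted measure $\tilde{\mathbb P}(E)=\mathbb E_0[\mathbf 1_E\prod_i\tilde L_u(X_i)]$. Define truncated likelihoods by $\Lambda^r_{s,s}=1$ and, for $t>s$,
$$\bar\Lambda^r_{s,t}=\mathbb E_0\big[\Lambda^r_{s,t-1}\tilde L_u(X_t)\mid C^r_{s,t},u\big],\qquad \Lambda^r_{s,t}=\bar\Lambda^r_{s,t}\,\mathbf 1\{\bar\Lambda^r_{s,t}\le e^b\}.$$
We say that *alarm $(r,s,t)$ sounds* if $\bar\Lambda^r_{s,t}>e^b$. The rectangle property and induction on $t$ give
$$\bar\Lambda^r_{s,t}=\mathbb E_0\Big[\mathbf 1\{\text{no alarm }(r,s,t')\text{ with }t'<t\}\prod_{s<i\le t}\tilde L_u(X_i)\ \Big|\ C^r_{s,t},u\Big]. \tag{A.2.1}$$
The same formula with $t'\le t$ gives $\Lambda^r_{s,t}$. By Lemma A.4(a), $\mathbb E_0[\bar\Lambda^r_{s,t}\mid u]\le e^{n\eta}$. In particular, no alarm with $r=0$ sounds.

*Proof of Theorem 3.1.* The argument has two parts. Alarms are very unlikely, which is Lemma A.5 below. Without an alarm the learner knows too little about $u$, which we show now.

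For a fixed classifier $\chi$, let $G(u)=1-2\operatorname{err}(\chi)$. This function is $\Delta$-Lipschitz. By (F3), the chi-square divergence of $\mathbb E_uN(\Delta u,I)$ from $\gamma$ is
$$\mathbb E_{u,u'}e^{\Delta^2\langle u,u'\rangle}-1\le e^{\Delta^4/(2d)}-1.$$
Hence $\mathbb E_uG\le1/(2R)$, and (F4) gives $\Pr_u[G>1/R]\le e^{-2b}$.

Let $E$ be the event that the learner's classifier has $G(u)>1/R$. It is determined by $(C^p_{0,n},u)$, and $\mathbb P_0(E)\le e^{-2b}$. By (A.2.1),
$$\tilde{\mathbb P}(E,\text{ no alarm})\le\mathbb E_0[\Lambda^p_{0,n}\mathbf 1_E]\le e^{-b}.$$
Lemmas A.4(b) and A.5 now give
$$\mathbb P(E)\le o(1/R)+e^{h/4}\big(e^{-b}+pn^2e^{-h/2}\big)\le1/R\le T^{-c},$$
where we used $p\le M$. ∎

**Lemma A.5.** *$\tilde{\mathbb P}(\text{some alarm sounds})\le pn^2e^{-h/2}$.*

*Proof.* Order the alarms by $r$, then by $t$, then by $s$. Suppose that $(r,s,t)$ is the first to sound. Then all alarms $(r,0,t')$ with $t'\le s$ are silent. So are all alarms $(r,s,t')$ with $t'<t$, and all alarms with first index $r-1$.

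Let $V_0=(C^r_{0,s},C^{r-1}_{t,n},C^r_{s,t})$, which takes at most $2^{3M}$ values. Let $A=\{\bar\Lambda^r_{s,t}>e^b\}$. Markov's inequality gives $\mathbb P_0(A)\le e^{n\eta-b}\le e^{-b/2}$. Given $V_0$, the three segments are independent. So by (A.2.1),
$$\tilde{\mathbb P}\big((r,s,t)\text{ is first}\big)\le\mathbb E_0\big[\Lambda^r_{0,s}\,\Lambda^{r-1}_{t,n}\,\bar\Lambda^r_{s,t}\,\mathbf 1_A\big].$$

Renumber the bags so that the segments appear in the order $(0,s]$, $(t,n]$, $(s,t]$. Let $V_i$ consist of $V_0$ and the states just after the $i$-th bag of the new order. We include $r-1$ passes if this bag lies in $(t,n]$, and $r$ passes otherwise. Let $\Lambda_i$ be the product of the truncated likelihoods of the completed segments and of the current partial segment. For $i=n$, use $\bar\Lambda^r_{s,t}$ as the last factor.

By the rectangle property and the recursion defining $\Lambda$, these objects satisfy the hypotheses of Theorem A.6. So the last display is at most $e^{-h/2}$. There are at most $pn^2$ alarms. ∎

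**Theorem A.6.** *Let $V_0,\dots,V_n$ be finitely valued functions of the bags, and let $\Lambda_i\ge0$ be a function of $(V_i,u)$. Suppose that, under $\mathbb P_0$:*

1. *$V_0$ takes at most $2^{3M}$ values and is determined by each $V_i$, and $V_i$ is a function of $(V_{i-1},X_i)$;*
2. *$X_{\le i}$ and $X_{>i}$ are independent given $V_i$;*
3. *$\Lambda_0=1$, $\Lambda_i\le\mathbb E_0[\Lambda_{i-1}\tilde L_u(X_i)\mid V_i,u]$, and $\Lambda_i\le e^{3b}$ for $i<n$.*

*Then $\mathbb E_0[\Lambda_n\mathbf 1_A]\le e^{-h/2}$ for every event $A$ determined by $(V_0,u)$ with $\mathbb P_0(A)\le e^{-b/2}$.*

*Proof.* All probabilities are under $\mathbb P_0$, extended by auxiliary coins.

**Step 1: the record.** We construct records $\Omega_n,\Omega_{n-1},\dots,\Omega_0$ without looking at $u$. A record $\Omega$ consists of $V_0$ and a list of $|\Omega|\le J:=\lceil4b\rceil$ entries. The list of $\Omega_n$ is empty.

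Let $[x]$ denote $x$ rounded to $d^{-2}\mathbb Z^d$. Then $\|x-[x]\|\le d^{-3/2}$, and rounding changes $\ell(\langle u,x\rangle)$ by a factor of at most $2$. Let $\Theta$ be the set of multiples of $d^{-2}$ with modulus in $[1/(20R\sqrt h),1]$.

An entry is either *plain*, of the form $(i,[x])$, or a *correction*, of the form $(i,[x],[a],\theta)$ with $\theta\in\Theta$. Applying Gram–Schmidt to the vectors $[a]$, in order of insertion, attaches orthonormal vectors $e_1,e_2,\dots$ to the corrections. The record's *prediction* is $\hat u(\Omega)=\sum_l\theta_le_l$.

To pass from $\Omega_i$ to $\Omega_{i-1}$, draw a fresh pair $(\tau,I)$ as in Lemma A.4. If $\tau\in I$, do nothing. Otherwise put $x=x_{i,\tau}$, and let $g$ be its density with respect to $\gamma$ conditional on
$$\mathcal F=\big(V_{i-1},\,\Omega_i,\,\tau,\,I,\,(x_{i,\tau'})_{\tau'\in I}\big).$$
A point $x$ of the shell is *flagged* if
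$$g(x)>e^h\qquad\text{or}\qquad|\langle\hat u(\Omega_i),x\rangle|>1/(2R), \tag{A.2.2}$$
and is *regular* otherwise.

Apply Lemma A.2 to the restriction $\nu$ of $g\,d\gamma$ to the regular points, obtaining $\nu=\sum_j\nu_j$. If $x$ is regular, assign it to piece $j$ w.p. $(d\nu_j/d\nu)(x)$, and let $a$ be the centre of that piece. Each centre is $0$ or a barycentre of regular points, so
$$|\langle\hat u(\Omega_i),a\rangle|\le1/(2R). \tag{A.2.3}$$

If $|\Omega_i|<J$, toss a coin that shows heads w.p. $1/T$.

* On tails, if $x$ is flagged, append $(i,[x])$.
* On heads, if $x$ is regular and $[a]\notin\operatorname{span}\{e_l\}$, append $(i,[x],[a],\theta)$ with $\theta$ uniform in $\Theta$.

In all other cases $\Omega_{i-1}=\Omega_i$. Note that $\Omega_i$ is a function of $V_i$, $X_{>i}$ and the coins. Since entries carry their index, $\Omega_{i-1}$ determines $\Omega_i$.

Let $W_i$ be the product of the following factors over the entries of $\Omega_i$. A plain entry contributes $\omega=3R+4\ell(\langle u,[x]\rangle)$. The $l$-th correction contributes
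$$T|\Theta|\,\omega\,\mathbf 1\{|\theta_l-\langle u,e_l\rangle|\le d^{-2}\}.$$
Thus, if $\Pi$ is the projection onto $\operatorname{span}\{e_l\}$,
$$W_i>0\quad\Longrightarrow\quad\|\hat u(\Omega_i)-\Pi u\|\le d^{-3/2}. \tag{A.2.4}$$

Every factor is at most $T|\Theta|(3R+8\ell(\langle u,x\rangle))$. For instances at fixed distinct positions, these bounds are independent and have second moment $e^{o(R)}$. Let $W^*_j$ be the largest product of these bounds over all sets of at most $j$ instances. Summing over at most $(nT+1)^j$ sets gives
$$\mathbb E_0(W_j^*)^2\le e^{jR}. \tag{A.2.5}$$

**Step 2: removing one bag.** Define
$$Z_i=\mathbb E_0[\Lambda_iW_i\mathbf 1_A\mathbf 1_{|\Omega_i|<J}],\qquad H=\Lambda_{i-1}W_i\mathbf 1_A\mathbf 1_{|\Omega_i|<J}.$$
Our goal is to bound $Z_n$. By hypothesis 1, $V_{i-1}$ is a function of $(V_0,X_{<i})$. By hypothesis 2, $(V_{i-1},X_i)$ is therefore independent of $\Omega_i$ given $(V_i,u)$. Hypothesis 3 and Lemma A.4(a) give
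$$Z_i\le\mathbb E_0[H\tilde L_u(X_i)]\le\mathbb E_0\big[H\big(1+\eta+\mathbf 1_{\tau\notin I}\,\phi_I\,\psi(\langle u,x\rangle)\big)\big].$$
By (A.1.1), $\phi_I\psi(\langle u,x\rangle)\le\xi:=2R+2\ell(\langle u,x\rangle)$.

For $\tau\notin I$, call $x$ *missed* if it is regular and $|\langle u,a\rangle|>1/R$. Call it *rare* if it is outside the shell, or if it is regular and $u$ lies in the exceptional set of its piece from Lemma A.3. The piece is independent of $u$. So by (F1), $x$ is rare w.p. $\le2e^{-q}$. By (A.2.5) and Cauchy–Schwarz, rare points contribute at most
$$e^{3b}e^{JR/2}(2e^{-q})^{1/2}\le e^{-q/3}.$$

Given $(\mathcal F,u)$, both $H$ and $\phi_I$ are constant. The event that $x$ is neither flagged, missed nor rare is then a union of whole pieces. By Lemmas A.2 and A.3, its conditional contribution is at most $4H/T\le\eta H$. Hence
$$Z_i\le(1+2\eta)\,\mathbb E_0\big[H(1+\xi\mathbf 1_{\text{flagged or missed}})\big]+e^{-q/3}. \tag{A.2.6}$$

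Suppose that $H>0$. We claim that averaging over the last coin and $\theta$ gives
$$\mathbb E[W_{i-1}]\ge(1-1/T)\,W_i\,(1+\xi\mathbf 1_{\text{flagged or missed}}).$$
If $x$ is not missed, the outcome tails already gives this, because $\omega\ge1+\xi$.

If $x$ is missed, (A.2.3) and (A.2.4) give $|\langle u-\Pi u,[a]\rangle|\ge1/(3R)$. So $[a]$ lies outside the span. Its Gram–Schmidt vector $e$ satisfies $|\langle u,e\rangle|\ge1/(15R\sqrt h)$, since $\|[a]\|\le5\sqrt h$. Some $\theta\in\Theta$ is therefore within $d^{-2}$ of $\langle u,e\rangle$. Heads together with this $\theta$ has probability $1/(T|\Theta|)$ and contributes $W_i\omega\ge W_i\xi$. Tails contributes $(1-1/T)W_i$. This proves the claim.

Insert the claim into (A.2.6). A full record never changes again, so
$$Z_i\le e^{3\eta}\Big(Z_{i-1}+e^{3b}\,\mathbb E_0\big[W_0\mathbf 1\{|\Omega_i|<J=|\Omega_{i-1}|\}\big]\Big)+e^{-q/3}.$$
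Iterating gives
$$Z_n\le e^{3n\eta}\Big(\mathbb E_0[W_0\mathbf 1_A]+e^{3b}\,\mathbb E_0[W_0\mathbf 1_{|\Omega_0|=J}]+ne^{-q/3}\Big). \tag{A.2.7}$$

**Step 3: few instances are flagged.** Let $f_i$ be the density of $X_i$ with respect to $\gamma^{\otimes T}$, conditional on $(V_{i-1},\Omega_i)$. Write $g_{\tau,I}(\cdot\mid x_I)$ for the density $g$ of Step 1, and set
$$\hat f_i(x_1,\dots,x_T)=\mathbb E_I\prod_{\tau\notin I}\frac{T+g_{\tau,I}(x_\tau\mid x_I)}{T+1}.$$
This is also a probability density with respect to $\gamma^{\otimes T}$. Consider the following events, none of which involves $u$.

* **(G1)** For all $j\le J$, every sum of $j$ distinct instances has squared norm at most $jd(1+\Delta^{-2})$.
* **(G2)** Every matrix of $d$ distinct instances has squared norm at most $50\,d\log(dT)$.
* **(G3)** $\hat f_i(X_i)\le e^qf_i(X_i)$ for all $i$.
* **(G4)** The realised value of $\Omega_0$ has probability at least $e^{-3M-d^2}$.
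* **(G5)** $\|\hat u(\Omega_0)\|\le R^{-2}$.

By (F1), (F2) and union bounds, (G1) and (G2) each fail w.p. $\le e^{-q}$. Since $\mathbb E_0[\hat f_i(X_i)/f_i(X_i)]\le1$, (G3) fails w.p. $\le ne^{-q}$. There are at most $2^{3M}e^{O(Jd\log d)}\le e^{3M+d^2/2}$ records, so (G4) fails w.p. $\le e^{-q}$.

If (G5) fails and $W_0>0$, then (A.2.4) gives $\langle u,\hat u\rangle/\|\hat u\|\ge1/(2R^2)$. The record is independent of $u$, so by (F3) this has probability at most $e^{-d/(8R^4)}\le e^{-q}$. Writing $\mathcal G$ for the intersection of the five events, (A.2.5) yields
$$\mathbb E_0[W_0\mathbf 1_{\mathcal G^c}]\le e^{JR/2}\big((n+4)e^{-q}\big)^{1/2}\le e^{-q/3}. \tag{A.2.8}$$

Let $\beta_i$ be the probability over $(\tau,I)$ that step $i$ meets a flagged instance, given all bags and $\Omega_i$. We claim that
$$\sum_i\beta_i\le h/R^4\quad\text{on }\mathcal G. \tag{A.2.9}$$
Write $\beta_i\le\beta_i'+\beta_i''$, according to the two conditions in (A.2.2).

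*The first condition.* Jensen's inequality gives
$$\log\hat f_i(X_i)\ge T\beta_i'(h-\log T)-1.$$
Let $\kappa_i$ be the probability of the realised value of $\Omega_i$, conditional on $X_{\le i}$. By hypotheses 1 and 2, $f_i$ is also the density of $X_i$ given $(X_{<i},\Omega_i)$. Bayes' rule then gives
$$f_i(X_i)=\frac{\mathbb P_0[\Omega_i=\varpi\mid X_{\le i}]}{\mathbb P_0[\Omega_i=\varpi\mid X_{<i}]}\bigg|_{\varpi=\Omega_i}\le\frac{\kappa_i}{\kappa_{i-1}},$$
where the inequality holds because $\Omega_{i-1}$ determines $\Omega_i$. Thus $\prod_if_i(X_i)\le1/\kappa_0$. With (G3) and (G4),
$$\sum_i\beta_i'\le\frac{3M+d^2+n(q+1)}{T(h-\log T)}=O(h/R^7).$$

*The second condition.* Suppose that $d$ distinct instances $x_{i,\tau}$ satisfy $|\langle\hat u(\Omega_i),x_{i,\tau}\rangle|>1/(2R)$, and let $Y$ be their matrix. Each $\hat u(\Omega_i)$ is an initial partial sum of the at most $d$ orthogonal vectors $\theta_le_l$. So it is a sum of dyadic block sums, at most one from each of $O(\log d)$ levels. On each level, the squared norms of the block sums add up to $\|\hat u(\Omega_0)\|^2$. By Cauchy–Schwarz, (G2) and (G5),
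$$\frac d{4R^2}\le O(\log^2d)\,\|Y\|^2\,\|\hat u(\Omega_0)\|^2=O\Big(\frac{d\log^3(dT)}{R^4}\Big).$$
This is impossible. Hence $\sum_i\beta_i''\le d/T\le h/R^{16}$, and (A.2.9) follows.

**Step 4: long records have little weight.** Fix an integer $j\in[h,J]$, and consider the event $\mathcal G\cap\{|\Omega_0|=j\}$. By (G5) and the definition of $\Theta$, there are at most $400h/R^2$ corrections. So their factors $T|\Theta|$ multiply to at most $e^j$, and at least $j/2$ entries are plain.

For any $j'\le J$ distinct instances, (F3) and (G1) give $\mathbb E_u\prod\ell(\langle u,x\rangle)\le e^{j'/2}$. Expanding the product that defines $W_0$, we obtain on this event
$$\mathbb E_uW_0\le e^j(3R+8\sqrt e)^j\le(9R)^j .$$

Let $N$ be the number of plain entries. Given the bags and the previous steps of the construction, step $i$ appends a plain entry w.p. $\le\beta_i$. Therefore $\mathbb E_0[R^{4N}\exp(-R^4\sum_i\beta_i)]\le1$. By (A.2.9), $\mathbb P_0[\mathcal G,\ N\ge j/2]\le e^hR^{-2j}$. Together with (A.2.8), this gives
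$$\mathbb E_0[W_0\mathbf 1_{|\Omega_0|=j}]\le(9e/R)^j+e^{-q/3}\le2e^{-j}.$$

For short records, (A.2.5) and Cauchy–Schwarz give
$$\mathbb E_0[W_0\mathbf 1_A\mathbf 1_{|\Omega_0|<h}]\le e^{hR/2}e^{-b/4}\le e^{-h}.$$
Hence $\mathbb E_0[W_0\mathbf 1_A]\le5e^{-h}$. Substituting in (A.2.7),
$$Z_n\le e^{3n\eta}\big(5e^{-h}+2e^{-b}+ne^{-q/3}\big)\le e^{-h/2}.\qquad∎$$

## B Proofs of Theorem 3.3 and Corollary 3.2

*Proof of Theorem 3.3.* It suffices to find $w$ with $\langle w,u\rangle\ge\|w\|/2>0$. The classifier $\mathbf 1\{\langle w,x\rangle\ge\Delta\|w\|/4\}$ then errs w.p. $\le\frac12e^{-\Delta^2/32}$ on each class.

Both learners clip coordinates to $[-2dT,2dT]$ and round them to multiples of $(dT)^{-5}$. Clipping occurs w.p. $e^{-\Omega(d)}$, and rounding is absorbed by the slack below.

(a) Let $w$ be the sum of all instances. Then $w/\sqrt{nT}=su+x$, where $x\sim\gamma$ and $s=k\Delta\sqrt{n/T}\ge\sqrt d$. W.p. $1-e^{-\Omega(d)}$, this gives $\langle w,u\rangle\ge0.6\|w\|$.

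(b) Store all instances and let $m=nk\ge d$. Let $w$ be a sum of $m$ distinct instances with the largest norm. There are at most $(eT/k)^m$ such sums. By Gaussian concentration and a union bound, w.p. $\ge1-e^{-d}$ the noise part of each has norm at most
$$\sqrt m\Big(\sqrt d+\sqrt{2m\log(eT/k)+2d}\Big)\le3m\sqrt{\log(eT/k)}\le m\Delta/5 .$$
The sum over $S_*$ is a candidate, so $\|w\|\ge4m\Delta/5$. Also, $w$ is within $m\Delta/5$ of a nonnegative multiple of $u$. Hence $\langle w,u\rangle\ge0.9\|w\|$. ∎

*Proof of Corollary 3.2.* Take $c$ and $T_0$ from Theorem 3.1 with $\delta/2$ in place of $\delta$, enlarging $T_0$ if needed. The last $T-kT'$ positions of each bag are always negative, and are generated from the seed.

(a) Split the other positions into $k$ stretches of length $T'$, and place one positive uniformly in each. The stream then consists of $nk$ bags of size $T'$ with one positive each, so Theorem 3.1 applies.

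(b) Split the other positions into $T'$ windows of length $k$, and make a uniformly chosen window positive. Such a bag can be generated from a bag of size $T'$ with one positive and separation $\Delta\sqrt k$. To do so, replace each instance $x$ by the $k$ vectors $x/\sqrt k+g_j-\bar g$. Here $g_1,\dots,g_k\sim\gamma$ come from the seed and $\bar g$ is their average. Theorem 3.1 applies again.

(c) Add one pass that keeps the final state and sums the named instances into a vector $w$. The total memory is at most $2M+O(d\log(dT'))\le d^2T'^{1-\delta/2}$. Since $nk\ge d$, the sum over $S_*$ satisfies $\langle w,u\rangle\ge0.6\|w\|$ except w.p. $e^{-\Omega(d)}$. If this holds and the named set is $S_*$, the classifier $\mathbf 1\{\langle w,x\rangle\ge0\}$ has error at most $0.41$. By the reductions in (a) and (b), this happens w.p. $\le T'^{-c}$. ∎
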